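\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\gamma}
\newcommand{\vp}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Card}{\operatorname{Card}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}
\title{A critical angle for the density of points in Gibbs Delaunay tessellations with a minimal angle constraint.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The crystallized triangulations model of Dereudre and Lavancier is a Poisson process conditioned to have all its Delaunay angles larger than $\alpha$. We ask whether the intensity measure controls the density of its points, and we show that the answer changes abruptly at $\alpha=2\pi/7$. Below this angle, the limiting distribution of the points at high intensity has a universally bounded entropy relative to the intensity. From this angle on, it is within total variation distance $0.19$ of the uniform distribution, whatever the intensity. For $\alpha<\pi/6$ an exact ideal gas law is proved. In the stationary setting, the activity is identifiable for $\alpha<\pi/6$, whereas for $\alpha\ge2\pi/7$ the set of Gibbs measures does not depend on it.
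\end{abstract}
\end{frontmatter}

\section{Introduction}

Many planar structures met in physics look locally like a triangular lattice, although their density varies from place to place. Magnetized spheres under gravity and confined charges are examples. They are known as conformal crystals \cite{RPRJ}, and it is understood in this literature that a general density profile requires vertices of degree five and seven \cite{MM,MG}.

A simple random model of such structures is Model 1 of Dereudre and Lavancier \cite{DL}. A Poisson process, possibly non stationary, is conditioned on the event that all the angles of its Delaunay tessellation exceed $\alpha$. The angle is meant to govern the shape of the triangles, and the intensity measure their size. This division of roles is plausible, since the constraint is scale invariant, and it is illustrated in \cite{DL} by a simulation with $\alpha=\pi/6$. Whether it actually holds does not seem to have been asked.

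The available theory is stationary. Existence of the model is proved in \cite{DDG}. The pressure, the large deviations and the variational principle are obtained in \cite{DG} for bounded triangle potentials, which excludes a constraint on the angles. Phase transitions are known for Delaunay models with several types of particles \cite{AE,AH}. A fluid/solid transition for hard molecules of a special shape is proved in \cite{BLRW}. Orientational order is proved in \cite{HMR} for perturbed lattices, and in \cite{Ga} for dense hard disks required to have six close neighbours. These results do not locate a critical parameter, and do not concern the response to a non stationary intensity.

On the geometric side, the angle $2\pi/7$ is classical. It appears in the nearly equilateral triangulations of surfaces of Colin de Verdi\`ere and Marin \cite{CM}; see \cite{Ge,Bi} for related constructions in polygons. We use their method of flat cone metrics (see also \cite{Th,IKRSS}), with the additional task of prescribing the density of the vertices. We also use the Delaunay refinement of Chew and Ruppert \cite{Ch,Ru}, here as a tool to compare partition functions.

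In this article we prove that $2\pi/7$ is the exact angle at which the intensity loses control of the points, and that the transition is discontinuous. For $\alpha<\pi/6$ we show that the density is exactly proportional to the intensity. We do not know whether this exact proportionality persists up to $2\pi/7$.

The model is defined in Section \ref{model}. The results on the density are stated in Section \ref{density}, with some examples. Section \ref{ident} deals with the stationary version of the question, namely the identifiability of the activity. The proofs are gathered in the appendix.

\section{The crystallized triangulations model.}\label{model}

\subsection{Allowed configurations.}

We identify the plane with $\C$ and fix $\alpha\in\,]0,\pi/3[$. A configuration is a locally finite set $\g\subset\C$ which meets every half-plane. An open disc is \emph{empty} if it contains no point of $\g$. A Delaunay triangle is a triple of non collinear points of $\g$ whose circumscribed disc is empty.

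\begin{definition}
A configuration is allowed if all the angles of all its Delaunay triangles are strictly larger than $\alpha$.
\end{definition}

If an empty disc has more than three points on its boundary, their convex hull is triangulated arbitrarily. This cannot happen in an allowed configuration when $\alpha\ge\pi/4$, since all Delaunay triangles are then acute.

\subsection{The periodic model.}

Let $\T=\C/\Z[i]$, with Lebesgue measure $\lambda$. A finite non empty set $\g\subset\T$ is allowed if its periodic lift $\bar\g$ is. For an integrable $f\ge0$ on $\T$, we consider the measure on finite subsets of $\T$
$$\mu_f=\sum_{n\ge0}\frac1{n!}(f\lambda)^{\otimes n},$$
which is $e^{\int f}$ times the law of the Poisson process with intensity $f\lambda$. We put
$$Z(f)=\mu_f(\g\text{ is allowed}),\qquad P_f=\frac{\mu_f(\,\cdot\,\cap\{\g\text{ is allowed}\})}{Z(f)}.$$
Thus $P_f$ is the periodic Gibbs tessellation of \cite[Definition 3]{DL} for Model 1. The partition function $Z(f)$ increases with $f$ and decreases with $\alpha$.

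We take $f=zg$ and let $z\to\infty$, under the following assumption.
\begin{itemize}
\item[{\bf H}] The function $g:\T\to\,]0,+\infty]$ is continuous and $\nu=g\lambda$ is a probability measure.
\end{itemize}
The value $+\infty$ is permitted in order to include the intensity simulated in \cite{DL}. We write $N=\Card(\g)$ and $L_\g=N^{-1}\sum_{x\in\g}\delta_x$.

There are arbitrarily fine and nearly equilateral lattices containing $\Z[i]$, and their small perturbations are allowed. So the power series $z\mapsto Z(zg)$ has infinitely many positive coefficients. Consequently
\begin{equation}\label{basic}
Z(zg)\to\infty\qquad\text{and}\qquad N\to\infty\ \text{ in $P_{zg}$-probability.}
\end{equation}

\begin{definition}
A probability measure $m$ on $\T$ is a profile for $(\alpha,g)$ if $\limsup_{z\to\infty}P_{zg}(L_\g\in U)>0$ for every weak neighbourhood $U$ of $m$.
\end{definition}

By compactness, profiles exist, and $L_\g$ belongs to any neighbourhood of the set of profiles with probability tending to one.

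\subsection{The stationary model.}

For $z>0$, let $\G(z)$ be the set of stationary probability measures on allowed configurations of $\C$, with finite intensity, which satisfy the following DLR equations. For every bounded Borel set $\Lambda$, given $\g_{\Lambda^c}=\g\setminus\Lambda$, the configuration in $\Lambda$ is a Poisson process with intensity $z$ conditioned on the whole configuration being allowed. This set is not empty (\cite{DDG}, see also \cite[Corollary 1]{DL}).

\section{The density of points}\label{density}

\subsection{The critical angle}

Let $\Ent(m|\nu)=\int\log\frac{dm}{d\nu}\,dm$ be the relative entropy, which is infinite unless $m\ll\nu$. Let $d_{TV}(m,\lambda)=\sup_A|m(A)-\lambda(A)|$. We set
$$K=\sqrt3\cot\alpha,\qquad s=\frac{K-1}{2\sqrt K}.$$
For $\alpha\ge2\pi/7$ we have $1<K<1.382$ and $s<0.163$. Moreover $s\to0$ as $\alpha\to\pi/3$.

\begin{theorem}\label{main}
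Assume {\bf H}.

a) If $\alpha<2\pi/7$, every profile satisfies
$$\Ent(m|\nu)\le\log600.$$
Moreover $z/6000\le N\le3z$ with probability tending to one.

b) If $\alpha\ge2\pi/7$, every profile satisfies
$$d_{TV}(m,\lambda)\le s+s^2<0.19.$$
Moreover, if $g$ is bounded, $N\le3Gz$ with probability tending to one, where $G=(\max g/\min g)^{0.19}\exp\int\log g\,d\lambda$.
\end{theorem}

The constants are not optimized. What matters in a) is that they depend neither on $g$ nor on $\alpha$, so that they do not deteriorate as $\alpha$ approaches $2\pi/7$. This makes the transition discontinuous.

\begin{corollary}
Let $\Delta(\alpha)$ be the supremum of $d_{TV}(m,\lambda)$ over all $g$ satisfying {\bf H} and all profiles $m$ for $(\alpha,g)$. Then $\Delta(\alpha)=1$ if $\alpha<2\pi/7$, and $\Delta(\alpha)<0.19$ if $\alpha\ge2\pi/7$.
\end{corollary}

\begin{proof}
The second claim is part b). For the first one, the inequality $\Ent(m|\nu)\ge m(B)\log(1/\nu(B))-\log2$ and part a) give
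\begin{equation}\label{small}
m(B)\le\frac{\log1200}{\log(1/\nu(B))}.
\end{equation}
We take for $B$ the complement of a small disc, and then $g$ such that $\nu(B)$ is arbitrarily small.
\end{proof}

\subsection{An ideal gas law for small angles}

\begin{theorem}\label{gas}
Let $\alpha<\pi/6$. There exists $c=c(\alpha)\in[1/550,1[$ such that, for every continuous and integrable $f:\T\to\,]0,+\infty]$,
\begin{equation}\label{pressure}
\lim_{z\to\infty}\frac1z\log Z(zf)=c\int f\,d\lambda.
\end{equation}
Consequently, under {\bf H}, for every continuous $u:\T\to\mathbb R$,
\begin{equation}\label{laplace}
\lim_{z\to\infty}\frac1z\log\int\exp\Big(\sum_{x\in\g}u(x)\Big)P_{zg}(d\g)=c\int(e^u-1)\,d\nu.
\end{equation}
In particular $N/z\to c$ in probability, and $\nu$ is the only profile.
\end{theorem}

The limit (\ref{laplace}) is the one obtained for a Poisson process with intensity $cz\nu$. On the exponential scale, linear statistics therefore see the hardcore interaction only through the factor $c(\alpha)$.

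\subsection{Some examples}

The intensity simulated in \cite{DL} is proportional to $|x-x_0|^{-3/2}$ on the unit square with center $x_0$. Let $D$ be the disc with center $x_0$ and radius $0.1$. The square is contained in the concentric disc of radius $1/\sqrt2$, so $\nu(D)\ge(0.1\sqrt2)^{1/2}>0.37$. For large $z$, the disc $D$ thus contains more than $37\%$ of the points when $\alpha<\pi/6$, and less than $23\%$ when $\alpha\ge2\pi/7$. If the exponent $3/2$ is replaced by one close enough to $2$, then by (\ref{small}) this proportion exceeds $99\%$ for every $\alpha<2\pi/7$. It is still below $23\%$ at $\alpha=2\pi/7$.

The total number of points jumps too. Let $g$ be proportional to $\exp(\beta\cos(2\pi\Re x))$, with $\beta>0$. The normalizing constant is at least $e^{\beta/2}/3$, hence $G\le3e^{-0.12\beta}$. So $N/z$ is asymptotically at least $1/6000$ for every $\alpha<2\pi/7$, and at most $9e^{-0.12\beta}$ at $\alpha=2\pi/7$.

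\section{Identifiability of the activity}\label{ident}

In the stationary model the question becomes whether the law of the tessellation determines $z$. Following \cite{GP}, a point process is \emph{number rigid} if, for every bounded $\Lambda$, the number of points in $\Lambda$ is almost surely a function of $\g_{\Lambda^c}$.

\begin{theorem}\label{stat}
a) If $\alpha<\pi/6$, the sets $\G(z)$, $z>0$, are pairwise disjoint, and none of their elements is number rigid.

b) If $\alpha\ge2\pi/7$, the set $\G(z)$ does not depend on $z$, and it contains ergodic measures of every positive intensity. All its elements are number rigid. An ergodic element is not invariant under any rotation whose angle is not a multiple of $\pi/3$.
\end{theorem}

In case b), no estimator of $z$ can be consistent under all Gibbs measures. This case also provides non uniqueness and a broken rotational symmetry for one of the reference models of \cite{DL}.

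\begin{remark}
The variational principle of \cite{DG} fails for $\alpha\ge2\pi/7$. Indeed, a stationary process with intensity $\rho$ has entropy density at least $z-\rho+\rho\log(\rho/z)$ relative to the Poisson process with intensity $z$, and this is unbounded on $\G(z)$. The minimal free energy is finite, as a randomly shifted and perturbed lattice shows.
\end{remark}

\begin{remark}
The removable points of \cite{DL0}, on which the pseudo-likelihood relies, disappear before the critical angle. Suppose that $\g$ and $\g\setminus\{x\}$ are both allowed, with $x\in\g$. The Delaunay triangles of $\g\setminus\{x\}$ triangulate the polygon formed by the neighbours of $x$, and one of them is an ear of this polygon. The angle at its tip is the sum of two Delaunay angles of $\g$, hence $4\alpha<\pi$. So for $\pi/4\le\alpha<2\pi/7$ no point is removable, although Theorem \ref{main} a) applies.
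\end{remark}

\appendix
\section{}

Throughout, $\omega=e^{i\pi/3}$, and $C$ denotes constants whose value may change.

\subsection{Rigidity from the angle $2\pi/7$ on.}\label{rigid}

Suppose that all the vertices of a triangulation of $\C$ have degree six. If every triangle is replaced by an equilateral one of a fixed size, we get a complete, simply connected flat surface, that is, a plane. So there is an orientation preserving homeomorphism $F:\C\to\C$, affine on each triangle, which maps the triangulation onto an equilateral tiling. Its Jacobian is $J=|\partial F|^2-|\bar\partial F|^2>0$. If all the angles exceed $\alpha\ge2\pi/7$, then
\begin{equation}\label{dil}
|\bar\partial F|^2\le s^2J.
\end{equation}
Indeed, consider a triangle $T$ with sides $l_j$ and angles $\theta_j$. The ratio $\|DF\|^2/J$ (Hilbert--Schmidt norm) is unchanged when $F$ is replaced by its inverse. It equals $\sum l_j^2/(2\sqrt3\,\mathrm{Area}(T))=\frac2{\sqrt3}\sum\cot\theta_j$. The cotangent is convex on $[\alpha,\pi-2\alpha]$, so this is at most its value at $(\alpha,\alpha,\pi-2\alpha)$, which is $K+1/K$. Since $4|\bar\partial F|^2=\|DF\|^2-2J$, we obtain (\ref{dil}).

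The next estimate is an elementary conformal analogue of the geometric rigidity inequalities used in \cite{HMR,Ga}.

\begin{proposition}\label{jac}
Let $\alpha\ge2\pi/7$ and let $\g\subset\T$ be allowed. There is a probability density $J$ on $\T$ such that $d_{TV}(J\lambda,\lambda)\le s+s^2$ and, for every $1$-Lipschitz function $u$,
$$\Big|\int u\,dL_\g-\int uJ\,d\lambda\Big|\le CN^{-1/2}.$$
\end{proposition}

\begin{proof}
Summing the angles shows that there are $2N$ triangles modulo the periods, so the mean degree is six. Seven angles larger than $2\pi/7$ do not fit around a vertex. Hence every degree is six.

We take $F$ as above, with equilateral triangles of area $1/(2N)$. The periods act on the image plane as orientation preserving isometries without fixed points, that is, as translations. So $F(x)-ax-b\bar x$ is periodic for some $a,b\in\C$, and $\int_\T J=1$.

Let $A=\partial F-a$, which has mean zero. Parseval's identity and (\ref{dil}) give
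$$\int|A|^2=\int|\bar\partial F-b|^2=\int|\bar\partial F|^2-|b|^2\le s^2-|b|^2,$$
and therefore also $1=\int J=|a|^2-|b|^2$. It follows that
$$J-1\le2\Re(\bar aA)+|A|^2+|b|^2.$$
Since $\Re(\bar aA)$ has mean zero,
$$\int(J-1)_+\le\int|\Re(\bar aA)|+s^2\le\sqrt{(1+|b|^2)(s^2-|b|^2)}+s^2\le s+s^2.$$

Finally, each triangle has mass $1/(2N)$ for $J\lambda$. Moving a third of this mass to each of its vertices produces $L_\g$. The transport cost is at most $(2N)^{-1}\sum_T\mathrm{diam}(T)$. The angle bound gives $\sum_T\mathrm{diam}(T)^2\le C$, and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} b)]
By (\ref{basic}) and Proposition \ref{jac}, every profile is a weak limit of measures $J\lambda$. The first claim follows, since $d_{TV}$ is weakly lower semicontinuous.

If $g$ is bounded, we approximate $\log g$ uniformly by Lipschitz functions. Proposition \ref{jac} then gives $\prod_{x\in\g}g(x)\le(1.1\,G)^N$ for every allowed $\g$ with $N$ large enough. Thus, for large $z$,
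$$Z(zg)\,P_{zg}(N\ge3Gz)\le\sum_{n\ge3Gz}\frac{(1.1\,Gz)^n}{n!}\le\sum_{n\ge3Gz}\Big(\frac{1.1\,e}3\Big)^n.$$
This tends to zero, while $Z(zg)\to\infty$.
\end{proof}

\subsection{Flexibility below the angle $2\pi/7$.}

We need a lower bound on $Z(zg)$ which is uniform in $g$. It comes from triangulations with density close to $g$ and with a bounded number of vertices of degree five and seven. These vertices are placed at the poles and the zeros of an elliptic function.

\begin{proposition}\label{ell}
Let $g:\T\to\,]0,+\infty[$ be continuous. There is a sequence of non constant meromorphic functions $h$ on $\T$, with simple zeros and simple poles, such that $|h|^{1/3}\to g$ in $L^3$.
\end{proposition}

\begin{proof}
Let $\zeta$ be the Weierstrass zeta function of $\Z[i]$. The function $\chi(x)=\zeta(x)-\pi\bar x$ is periodic and integrable, and $\bar\partial\chi=\pi(\delta_0-1)$. The space $V$ spanned by $1$ and the differences $\chi(\cdot-p)-\chi(\cdot-q)$ consists of meromorphic functions with at most simple poles.

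If $\psi\in L^\infty$ annihilates $V$, then $\int\psi=0$ and $p\mapsto\int\psi(x)\chi(x-p)\,dx$ is constant. Applying $\bar\partial$ gives $\psi=0$. Hence $V$ is dense in $L^1$, and we may approximate $g^3$ by non constant $h\in V$. Subtracting a small non critical value makes the zeros simple. It remains to note that $\big||h|^{1/3}-g\big|^3\le|h-g^3|$.
\end{proof}

The local picture near a singular vertex is the one of \cite{CM}. We include the verification.

\begin{proposition}\label{cone}
Let $d\in\{5,7\}$. Glue $d$ sectors of angle $\pi/3$ of the unit equilateral tiling around a common apex, and map this cone onto $\C$ by $w\mapsto w^{6/d}$. The images of the three vertices of any tile form a positively oriented triangle whose angles are at least $2\pi/7$.
\end{proposition}

\begin{proof}
Let $p=6/d$. By symmetry we work in the sector $0\le\arg w\le\pi/3$. The tile at the apex gives an isosceles triangle with top angle $2\pi/d$. Its smallest angle is $2\pi/7$ or $3\pi/10$.

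Consider another tile, seen from the apex under an angle $\phi\le\pi/3$. For two of its vertices, $(w_1^p-w_2^p)/(w_1-w_2)$ is the mean of $pw^{p-1}$ on $[w_1,w_2]$. So its three sides are turned by angles lying in an interval of length $|p-1|\phi$, and its oriented angles change by at most this amount. As $\pi/3-2\pi/7=\pi/21$, we are done if $d=7$, or if $d=5$ and $\phi\le5\pi/21$.

The tiles $(1,2,1+\omega)$ and $(\omega,1+\omega,2\omega)$ have $\phi=\pi/6$. The tiles beyond the first two rows are at distance at least $\sqrt3$ from the apex, so $\phi\le2\arcsin\frac1{2\sqrt3}<5\pi/21$. There remains the tile $(1,1+\omega,\omega)$ with $d=5$. Its image $(1,3^{3/5}e^{i\pi/5},e^{2i\pi/5})$ is isosceles and positively oriented, with top angle
$$2\arctan\frac{\sin(\pi/5)}{3^{3/5}-\cos(\pi/5)}\in[55^\circ,56^\circ].$$
Its angles thus exceed $2\pi/7<52^\circ$.
\end{proof}

\begin{proposition}\label{lower}
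If $\alpha<2\pi/7$ and {\bf H} holds, then $\liminf_{z\to\infty}z^{-1}\log Z(zg)\ge1/550$.
\end{proposition}

\begin{proof}
By monotonicity we may assume that $\alpha>\pi/4$ and, after truncation and normalization, that $g$ is bounded. We fix $h$ as in Proposition \ref{ell}, normalized so that $\sigma=|h|^{1/3}$ is a probability density. The implicit constants below may depend on $g$ and $h$.

\medskip
{\it Step 1: a surface tiled by equilateral triangles.}
Let $X$ be the torus $\T$ with the metric $|h|^{1/6}|dx|$, whose area measure is $\sigma\lambda$. The local primitives $w$ of the sixth roots of $h$ are isometric charts, with transition maps $w\mapsto\omega^jw+\mathrm{const}$. Near a zero ($d=7$) or a pole ($d=5$), one can write $w=\xi^{d/6}$ for a holomorphic coordinate $\xi$ on $\T$. So $X$ is flat, apart from cone points of angle $d\pi/3$.

Take a triangulation of $X$ by Euclidean triangles whose vertices include the cone points, and lay each triangle in $\C$ by a chart. The side vectors satisfy a homogeneous linear system: the three sides of a triangle sum to zero, and two glued sides differ by a prescribed factor $\omega^j$. Its coefficients lie in the field $\mathbb Q(\omega)$, which is dense in $\C$. So the solutions over $\mathbb Q(\omega)$ are dense among the complex solutions.

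Given $\vp>0$, a close enough solution over $\mathbb Q(\omega)$ defines a flat cone torus $X'$ and a homeomorphism $\Phi:X'\to X$, affine on each triangle, with $\|D\Phi-I\|\le\vp$ in corresponding charts. The gluing rotations are unchanged. The cone angles of $X'$ are therefore congruent modulo $2\pi$ to those of $X$, and close to them, hence equal to them.

Choose $n_0$ such that all the new side vectors belong to $n_0^{-1}\Z[\omega]$, and place each triangle with a vertex at $0$. If $n$ is a multiple of $n_0$, the gluing maps preserve the equilateral tiling with vertex set $n^{-1}\Z[\omega]$. So $X'$ is tiled by equilateral triangles of side $1/n$, and the cone points are vertices. By Euler's formula the number of vertices is
$$N_n=\tfrac2{\sqrt3}\,n^2\,\mathrm{Area}(X'),\qquad\mathrm{Area}(X')=1+O(\vp).$$

{\it Step 2: straightening.}
Let $\Psi$ be the map $\Phi$ seen with values in the Euclidean torus $\T$. For a tile $t$, let $t^*$ be the Euclidean triangle spanned by the images of its vertices under a lift of $\Psi|_t$. We call $t$ \emph{ordinary} if it is at distance at least $M/n$ from the cone points. The number of other tiles is bounded in $n$.

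Let $0<\eta<2\pi/7-\alpha$. We claim that if $M$ is large, then $\vp$ small, and then $n$ large, all the $t^*$ are positively oriented, their sides are longer than $n^{-2}$, and:
\begin{itemize}
\item[(i)] if $t$ is ordinary, the angles of $t^*$ exceed $\pi/3-\eta$, and its sides are longer than $(1-\eta)/(n\sqrt{\sigma(x)})$ for each of its vertices $x$;
\item[(ii)] otherwise, the angles of $t^*$ exceed $2\pi/7-\eta$.
\end{itemize}
Let $r$ denote the distance in $X$ to the cone points. In a chart of $X$ we have $dx/dw=h^{-1/6}$. The expression $w=\xi^{d/6}$ shows that the logarithmic derivative of this function is $O(1/r)$, and that $\sigma=O(r^{-2/5})$. On an ordinary tile, $D\Psi$ is therefore the product of a fixed similarity, of ratio $\sigma(x)^{-1/2}$, and of a matrix $I+O(\vp+1/M)$. Integrating along the sides proves the claim for ordinary tiles.

Near a cone point, $\Psi(w)=\varphi(\Phi(w)^{6/d})$, where $\varphi$ is conformal near $0$ and $|\Phi(w)-w|\le\vp|w|$. Fix $M$ and rescale by $n^{6/d}$. For $\vp$ small and $n$ large, the remaining $t^*$ are arbitrarily close, up to a fixed similarity, to finitely many of the triangles of Proposition \ref{cone}. This proves the claim.

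\medskip
{\it Step 3: free volume.}
Let $\delta=1/27$, so that $\arcsin(2\delta)<\pi/42$. A vertex is called ordinary if all its tiles are. Around each vertex $x$ of the triangles $t^*$ we draw a disc $D_x$, with radius $\delta(1-\eta)/(n\sqrt{\sigma(x)})$ if $x$ is ordinary and $n^{-3}$ otherwise. We move each vertex arbitrarily in its disc.

The sides coming from an ordinary tile turn by less than $\pi/42$, so the angles remain larger than $\pi/3-\eta-\pi/21>\alpha$. The angles coming from the other tiles change by $O(1/n)$. For large $n$, all the triangles thus remain positively oriented, with angles larger than $\alpha$.

These triangles define a piecewise affine map $X'\to\T$. It preserves the orientation on each tile, so it is a branched covering. It is homotopic to $\Psi$, so it has degree one and is a homeomorphism. We obtain a triangulation of $\T$. Its triangles are acute because $\alpha>\pi/4$, and by Delaunay's local criterion they are exactly the Delaunay triangles of its vertices. The discs are therefore disjoint, and every choice of one point in each disc is allowed. Hence
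$$Z(zg)\ge\prod_x z\,\nu(D_x).$$

For an ordinary $x$ and large $n$,
$$\nu(D_x)\ge(1-\eta)^3\,\frac{\pi\delta^2}{n^2}\,\frac{g(x)}{\sigma(x)}.$$
For $z\ge1$, the other vertices contribute at least $-O(\log n)$ to the logarithm of the product. The quantity $N_n^{-1}\sum\log(g/\sigma)(x)$, summed over the ordinary vertices, is a Riemann sum on $X'$ for a function which is continuous apart from logarithmic singularities at the cone points. It converges to the mean of this function, which is $-\Ent(\sigma\lambda|\nu)+O(\vp)$. With $v=2\pi\delta^2/\sqrt3$, we get
$$\log Z(zg)\ge N_n\Big(\log\frac{zv}{N_n}-\Ent(\sigma\lambda|\nu)+3\log(1-\eta)-O(\vp)-o(1)\Big).$$
We choose $n=n(z)$ such that $N_n/z\to v/e$, and then let $\vp$ and $\eta$ tend to zero. This gives
$$\liminf_{z\to\infty}\frac1z\log Z(zg)\ge\frac ve\big(1-\Ent(\sigma\lambda|\nu)\big).$$
By Proposition \ref{ell}, $\Ent(\sigma\lambda|\nu)\le\int(\sigma-g)^2/g$ can be made arbitrarily small. Finally $v/e=0.00183\ldots>1/550$.
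\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a)]
By Proposition \ref{lower}, events of $\mu_{zg}$-measure at most $e^{z/600}$ have $P_{zg}$-probability tending to zero. Let $u$ be continuous and $b=\log(600\int e^ud\nu)$. Then
$$\mu_{zg}\Big(N\ge1,\ \int u\,dL_\g\ge b\Big)\le\int\prod_{x\in\g}e^{u(x)-b}\,\mu_{zg}(d\g)=e^{z/600}.$$
So every profile satisfies $\int u\,dm-\log\int e^ud\nu\le\log600$. The supremum of the left-hand side over $u$ is $\Ent(m|\nu)$, by the Donsker--Varadhan formula.

Chernoff's bound shows that $\mu_{zg}(N\le az)$ for $a<1$, and $\mu_{zg}(N\ge az)$ for $a>1$, are at most $e^{za(1-\log a)}$. We have $a(1-\log a)<1/600$ for $a=1/6000$ and for $a=3$.
\end{proof}

\subsection{Proof of the ideal gas law.}

Let $\alpha<\pi/6$, and fix $\vp\in\,]0,1/2[$ such that $\kappa=(1-\vp)/(2\sin\alpha)>1$. A pair $\{p,q\}\subset\g$ is \emph{bad} if some Delaunay triangle $\{p,q,w\}$ has angle at most $\alpha$ at $w$. A configuration is allowed if and only if it has no bad pair.

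We use a randomized version of the refinement of \cite{Ch,Ru}. As long as there is a bad pair, select a corresponding triangle by a measurable rule, and let $R$ be its circumradius. Add a point $x$ drawn uniformly in the disc of radius $\vp R$ around its circumcenter, and put $R(x)=R$. In the periodic case all the translates of $x$ are added, points are counted modulo the periods, and $R\le1/\sqrt2$. In both cases, $x$ is at distance at least $(1-\vp)R(x)$ from all the other points present after this step.

\begin{proposition}\label{refine}
a) If $\g\subset\g'$ and $\{p,q\}\subset\g$ is bad for $\g'$, then it is bad for $\g$.

b) Suppose that the bad pairs of $\g$ have length at least $d$ and all meet a set $S\subset\g$. Then every added point satisfies $R(x)\ge d$ and $\dist(x,S)\le CR(x)$. For each $r>0$, at most $C\Card(S)$ added points have $R(x)\in[r,2r[$. Here $C$ depends only on $\alpha$ and $\vp$.
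\end{proposition}

\begin{proof}
a) Let $\{p,q,w\}$ be a triangle showing that the pair is bad for $\g'$. Among the discs through $p$ and $q$, inflate its circumscribed disc on the side of $w$ until the arc on this side contains a point $w'$ of $\g$. Then $\{p,q,w'\}$ is a Delaunay triangle of $\g$, and its angle at $w'$ is at most the previous angle at $w$.

b) Suppose that $x$ is added because of the pair $\{p,q\}$. Then $|p-q|\le2R(x)\sin\alpha$, and $p$ and $q$ are within distance $2R(x)$ of $x$. If $p,q\in\g$, then by a) we have $R(x)\ge d$ and $\dist(x,S)\le2R(x)$. Otherwise let $p$ be the more recent of the two points. Then $|p-q|\ge(1-\vp)R(p)$, so $R(x)\ge\kappa R(p)$. By induction,
$$R(x)\ge d\qquad\text{and}\qquad\dist(x,S)\le2R(x)\sum_{j\ge0}\kappa^{-j}.$$
The added points with $R(x)\in[r,2r[$ are thus within distance $Cr$ of $S$. They are $(1-\vp)r$-separated, and a comparison of areas concludes the proof.
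\end{proof}

We now cut configurations into pieces. Let $Q$ be an open square of side $q$, and let $\eta\subset Q$ be finite. A point $x\in\eta$ is \emph{shielded} if the two following conditions hold:
\begin{itemize}
\item every open disc disjoint from $\eta$ and having $x$ on its boundary has its closure in $Q$;
\item every Delaunay triangle of $\eta$ with vertex $x$ has all its angles larger than $\alpha$.
\end{itemize}
A shielded point belongs to no bad pair of any configuration whose restriction to $Q$ is $\eta$.

For $t\ge1$, let $\A_t(Q)$ be the set of those $\eta$ which have at most $t^2$ points, of which at most $t^{2/3}$ are unshielded, each unshielded point being at distance at least $qt^{-2}$ from $\partial Q$ and from the rest of $\eta$. This definition is invariant under translations and dilations. For a given $k\ge1$ and $\tau\in\T$, let $\mathcal Q_\tau$ be the family of the $k^2$ open squares of the grid with mesh $1/k$ shifted by $\tau$.

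\begin{proposition}\label{cut}
Fix $k\ge1$ and $0<a\le b$. For $t$ large enough, every measurable $f$ with $f\ge at$ and $\int f\le bt$ satisfies
$$\Big|\log Z(f)-\sup_\tau\sum_{Q\in\mathcal Q_\tau}\log\mu_f(\A_t(Q))\Big|\le t^{3/4}.$$
\end{proposition}

\begin{proof}
Let $E_\tau$ be the set of $\g\subset\T$ such that $\g\cap Q\in\A_t(Q)$ for all $Q\in\mathcal Q_\tau$. Then $\mu_f(E_\tau)=\prod_Q\mu_f(\A_t(Q))$. By (\ref{basic}), $Z(f)\ge Z(at)\ge1$ for large $t$.

\medskip
{\it Cutting.} Since $\mu_f(N>t^{5/4})\to0$, the allowed configurations with $N\le t^{5/4}$ have measure at least $Z(f)/2$. Let $\g$ be one of them. For $x\in\bar\g$, let $\ell(x)$ be the distance to its nearest neighbour. Let $\rho(x)$ be the largest diameter of an empty disc having $x$ on its boundary, that is, the largest circumdiameter of a Delaunay triangle at $x$.

There are at most $2\pi/\alpha$ triangles around $x$. In each of them, the circumdiameter is at most $1/\sin\alpha$ times the shortest side. One of the edges at $x$ has length $\ell(x)$. So $\rho(x)\le C_0\ell(x)$, where $C_0$ depends only on $\alpha$. The discs $B(x,\ell(x)/2)$ are disjoint, hence $\sum_{x\in\g}\ell(x)^2\le4/\pi$ and
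$$\sum_{x\in\g}\rho(x)\le C\sqrt N\le Ct^{5/8}.$$

If $x\in Q$ and $\dist(x,\partial Q)>\rho(x)$, then $x$ is shielded in $\g\cap Q$. Indeed, consider a nested family of discs tangent at $x$. The largest empty one has its closure in $Q$ and another point of $\bar\g$ on its boundary. This point belongs to $\g\cap Q$ and to all the larger discs of the family. So the empty discs through $x$ are the same for $\g\cap Q$ and for $\bar\g$.

Draw $\tau$ uniformly. A given point is within distance $r$ of the grid with probability at most $4kr$. The expected number of unshielded points is therefore $O(t^{5/8})=o(t^{2/3})$. The probability that some point is within distance $C_0t^{-2}$ of the grid is $O(t^{-3/4})$. Outside this last event, each unshielded point has $\rho(x)>C_0t^{-2}$, hence $\ell(x)>t^{-2}$. So $\g\in E_\tau$ with probability at least $1/2$, and Fubini's theorem gives $Z(f)\le4\sup_\tau\mu_f(E_\tau)$.

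\medskip
{\it Pasting.} Let $\eta\in E_\tau$ be non empty. We apply Proposition \ref{refine} to $\bar\eta$, with $S$ the set of unshielded points and $d=t^{-2}/k$. All the radii lie in $[d,1]$. So the refinement stops after at most $n_*=\lceil Ct^{2/3}\log t\rceil$ steps, and its output is allowed. Given the past, each added point has a density at most $(\pi\vp^2d^2at)^{-1}\le t^4$ with respect to $f\lambda$. Summing over the number of steps, we obtain
$$1\le\sum_{j\le n_*}t^{4j}j!\;\mu_f\big(\xi:\ \Card(\xi)=j,\ \eta\cup\xi\text{ is allowed}\big).$$
We integrate over $\eta\in E_\tau\setminus\{\emptyset\}$ and use the identity
$$\iint\psi(\eta,\xi)\,\mu_f(d\eta)\mu_f(d\xi)=\int\sum_{\xi\subset\g}\psi(\g\setminus\xi,\xi)\,\mu_f(d\g).$$
Here $\g$ has at most $k^2t^2+n_*$ points and $\xi$ at most $n_*$ points. Hence
$$\mu_f(E_\tau)-1\le\big(t^4n_*(k^2t^2+n_*+1)\big)^{n_*}Z(f)\le e^{Ct^{2/3}\log^2t}\,Z(f).$$
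This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gas}]
For a constant $y>0$, put $W_t(y)=\mu_y(\A_t(]0,1[^2))$. By scaling, $\mu_y(\A_t(Q))=W_t(y\lambda(Q))$. Proposition \ref{cut} with $k=1$ gives
\begin{equation}\label{WZ}
\log W_t(y)=\log Z(y)+O(t^{3/4}),
\end{equation}
uniformly for $y/t$ in a compact subset of $]0,\infty[$.

Let $p(t)=t^{-1}\log Z(t)$. Proposition \ref{cut} with $f=k^2t$, together with (\ref{WZ}), shows that $p(k^2t)-p(t)=O(t^{-1/4})$ for $k=2,3$. So $\bar p(t)=\lim_np(4^nt)$ exists, $\bar p(t)-p(t)\to0$ as $t\to\infty$, and $\bar p(4t)=\bar p(9t)=\bar p(t)$. The function $t\bar p(t)$ is non decreasing, and the numbers $4^i9^j$, $i,j\in\Z$, are dense in $]0,\infty[$. Therefore $\bar p$ is a constant $c$, and $p(t)\to c$.

Proposition \ref{lower} gives $c\ge1/550$. To see that $c<1$, divide $\T$ into about $t$ equal squares and take a Poisson process with intensity $t$. Independently, and with a probability bounded below, each square contains exactly three points, which form an angle smaller than $\alpha$ and have their circumscribed disc inside the square. So $e^{-t}Z(t)$ decays exponentially.

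Now let $f$ be as in the statement. We apply Proposition \ref{cut} to $zf$, with $t=z$. Bounding $f$ from below on each square and using (\ref{WZ}), we get
$$\liminf_{z\to\infty}\frac1z\log Z(zf)\ge c\sum_{Q\in\mathcal Q_0}\lambda(Q)\inf_Qf.$$
The sum tends to $\int f$ as $k\to\infty$.

For the upper bound, fix $M$. On the squares where $f<M$, we bound $f$ by its supremum and use (\ref{WZ}). On the others we use $\mu_{zf}(\A_z(Q))\le\exp(z\int_Qf)$. These bounds are uniform in $\tau$, and $\min(f,M)$ is uniformly continuous. So
$$\limsup_{z\to\infty}\frac1z\log Z(zf)\le c\int f+\int_{U_k}f+o_k(1),$$
where $U_k$ is the closed $\sqrt2/k$-neighbourhood of the compact set $\{f\ge M\}$. Letting $k\to\infty$ and then $M\to\infty$ proves (\ref{pressure}).

The integral in (\ref{laplace}) equals $Z(zge^u)/Z(zg)$, so (\ref{laplace}) follows. Applying it to $\theta u$ for small $|\theta|$, Chernoff's bound shows that $z^{-1}\sum_{x\in\g}u(x)\to c\int u\,d\nu$ in probability. This gives the last assertions.
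\end{proof}

\subsection{Proofs for the stationary model.}

\begin{proof}[Proof of Theorem \ref{stat} a)]
Let $P\in\G(z)$. Almost all its ergodic components have positive intensity. By the ergodic theorem, $\dist(y,\g)=o(|y|)$ as $|y|\to\infty$, for $P$-almost every $\g$.

We add to such a $\g$ a uniform point $x_0$ of the unit disc and run the refinement. By Proposition \ref{refine} a), we may take $S=\{x_0\}$ and $d=\dist(x_0,\g)>0$. Every added point satisfies
$$\dist(x,\g)\ge(1-\vp)R(x)\ge|x-x_0|/C.$$
So the added points stay in a bounded set and the radii $R(x)$ are bounded. By Proposition \ref{refine} b), the refinement stops. Since the added points have densities, there is $j\ge1$ for which the $j$-point sets $\xi$ such that $\g\cup\xi$ is allowed have positive Lebesgue measure.

By countability, there are a disc $\Lambda$ and integers $n\ge0$, $j\ge1$ such that, with positive probability, $\g$ has $n$ points in $\Lambda$ and the last property holds with $\xi\subset\Lambda$. Let $V_i(\g_{\Lambda^c})$ be $1/i!$ times the volume of the $i$-tuples of $\Lambda$ which complete $\g_{\Lambda^c}$ into an allowed configuration. By the DLR equations and Fubini's theorem, $V_nV_{n+j}>0$ with positive probability. On this event, the conditional probabilities of having $n+j$ and $n$ points in $\Lambda$ are both positive, and their ratio is $z^jV_{n+j}/V_n$. So $P$ is not number rigid, and it determines $z$.
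\end{proof}

\begin{proof}[Proof of Theorem \ref{stat} b)]
Let $P\in\G(z)$. The typical vertex of a stationary triangulation with finite intensity has mean degree six \cite{Mo}. No degree exceeds six, so almost surely all degrees equal six.

Let $\g$ be such a configuration, and let $\g'$ be allowed and equal to $\g$ outside a bounded set $\Lambda$. The open discs disjoint from $\g_{\Lambda^c}$ whose closure meets $\Lambda$ have bounded radii, since otherwise some half-plane would be disjoint from $\g$. So the two tessellations coincide outside a bounded set. Let $F$ map the tessellation of $\g$ onto the unit tiling with vertex set $\Z[\omega]$, as in \ref{rigid}. Let $D$ be the preimage of a regular lattice hexagon, so large that $D$ contains $\Lambda$ and that all the triangles which are not in the interior of $D$ are common to $\g$ and $\g'$. For both triangulations of $D$, Euler's formula reads
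$$\sum_{x\text{ interior}}(6-\deg x)+\sum_{x\in\partial D}(3-t_x)=6,$$
where $t_x$ is the number of triangles of $D$ at $x$. The second sum is the same for $\g$ and $\g'$. So the first sum vanishes for $\g'$, and since its terms are non negative, all the degrees of $\g'$ are six. The corresponding homeomorphism $F'$ sends $\partial D$ to a polygon with the same sides and angles as $F(\partial D)$. Thus $F'(D)$ is a congruent lattice hexagon, and $\g$ and $\g'$ have the same number of points in $D$, hence in $\Lambda$.

This proves number rigidity. It also shows that the conditional law in $\Lambda$ is that of a prescribed number of independent uniform points, conditioned to give an allowed configuration. This law does not involve $z$, so $\G(z)$ does not depend on $z$. A dilation of ratio $r$ maps $\G(z)$ onto $\G(z/r^2)$, hence onto itself. The ergodic components of a stationary Gibbs measure are Gibbs measures, because invariant events are almost surely tail events (see \cite[Chapter 14]{Geo}). Dilating one of them gives every intensity.

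It remains to consider rotations. The map $F$ is determined by $\g$ up to composition with $w\mapsto\omega^jw+\mathrm{const}$. If $j$ is drawn uniformly modulo $6$, then $(\partial F,\bar\partial F)$ is a stationary random field. The expectation $EJ$ is $\sqrt3/2$ times the intensity, and the field is square integrable by (\ref{dil}). Let $a$ be the almost sure limit of the averages of $\partial F$ over large discs. Then $E|a|^2$ is the mass at the origin of the spectral measure of $\partial F$. Since $\bar\partial(\partial F)=\partial(\bar\partial F)$ as distributions, the spectral measures of $\partial F$ and $\bar\partial F$ coincide away from the origin. Therefore
$$E|a|^2\ge E|\partial F|^2-E|\bar\partial F|^2=EJ>0.$$
The variable $a^6$ does not depend on $j$ and is a translation invariant function of $\g$. If $P$ is ergodic, it is thus a non zero constant. Rotating $\g$ by an angle $\theta$ multiplies it by $e^{-6i\theta}$, so $P$ can be invariant under this rotation only if $\theta\in\frac\pi3\Z$.
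\end{proof}

\end{document}
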